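# Comparing Variational Posteriors for Every Decoder: The Exact Worth of Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior families are usually ranked by experiment, one model at a time. We rank them over all models at once. The most that a posterior can gain over a competing family in the evidence lower bound (ELBO) equals the least mutual information needed to write it as a mixture of that family. Between regular elliptical families, the gain is bounded exactly when the gaining family has tails at least as heavy as its competitor, and for scale mixtures we compute it. On the sphere, the largest gain of spherical Cauchy over von Mises-Fisher or Power Spherical is an explicit constant. It is below half a nat in every dimension and tends to half a bit. The possible loss is unbounded, and linear Gaussian decoders already produce any loss rate below half a bit per dimension. Forward Kullback-Leibler (KL) divergence reverses the ranking, again with a sharp constant. Among Rényi objectives in high dimension, the worst-case preference between spherical Cauchy and von Mises-Fisher changes at order one half.

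## 1 Introduction

A variational autoencoder (VAE) is trained through a lower bound, and the posterior family decides how tight that bound can become. The family must be chosen before the decoder is known, because the decoder is itself learned. A useful comparison of two families should therefore hold for whichever decoder training produces.

Three families compete on the sphere $\mathbb S^{D-1}$. Von Mises-Fisher (vMF) is the standard choice (Davidson et al., 2018). Power Spherical (PS) is cheaper, but its density vanishes at the antipode (De Cao and Aziz, 2020). Sablica and Hornik (2025) built a latent layer from the heavy-tailed spherical Cauchy (SC) law of Kato and McCullagh (2020). They evaluated its KL regularizer exactly and asked when it should be preferred. Their theoretical evidence is that, at equal curvature at the mode, it has the smallest KL to the uniform prior. That comparison leaves out the reconstruction term, so it does not say which family gives the better bound.

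We compare the full objectives. Put $m=D-1$ and $H(a)=\log\Gamma(a)+a-a\psi(a)$, where $\psi$ is the digamma function. For every decoder and observation,

$$
\sup_{q\in\mathrm{SC}}\mathrm{ELBO}(q)\le\sup_{q\in\mathrm{vMF}}\mathrm{ELBO}(q)+c_m,
\qquad c_m=H(m/2)-H(m).\tag{1}
$$

The same holds with PS in place of vMF, and in both cases the constant is optimal in every dimension. It never exceeds $0.477$ and tends to $\frac12\log2$. No reverse inequality holds with any constant. Power Spherical turns out to be the only one of the three families that stays within a bounded amount of both others.

Behind (1) is a duality theorem for general posterior families, which turns a supremum over decoders into a minimum over mixture representations. In Euclidean space it yields a necessary and sufficient tail condition for a bounded gain. It also gives the exact worth of a Student posterior with $n$ degrees of freedom over a Gaussian one in $\mathbb R^d$, which is $\frac12\log(1+d/n)$ up to an error below $1/(3n)$.

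Heavy tails do help under mass-covering objectives. Under forward KL, spherical Cauchy can gain without bound and can lose only a constant, which we also determine.

The mixture identity and the convex analysis that we use are standard. The contributions are the exact comparison principle, the tail criterion, and the sharp constants. Appendix A contains the proofs.

## 2 Related work

Jaakkola and Jordan (1998) showed that the ELBO of a mixture exceeds the average ELBO of its components by a mutual information. Lange et al. (2021) use this decomposition for infinite mixtures. It supplies the easy half of Theorem 1. The other half says that every comparison valid for all targets comes from such a mixture. The viewpoint is modeled on the comparison of experiments (Blackwell, 1953; Le Cam, 1964). For product families, the minimum in Theorem 1 is the common information of Wyner (1975).

It is a familiar heuristic that reverse KL favors light tails and mass-covering objectives favor heavy ones (Minka, 2005). Domke and Sheldon (2018) discuss it and report small gains from Student posteriors. Jaini et al. (2020) use heavy-tailed bases for flows, and Ghafourpour et al. (2026) optimize the radial profile for a given target. We know of no earlier sharp bounds on the effect of tails that hold for all targets.

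Kato and McCullagh (2020) identify spherical Cauchy as a stereographic Student law. Proposition 4 is a spherical counterpart of the classical Gaussian scale-mixture form of that law. The vMF envelope behind Theorem 9 is the one used for rejection sampling by Best and Fisher (1979), Ulrich (1984), and Wood (1994). We show that its worst rejection constant is also the exact worst-case approximation loss.

Table 1 summarizes the spherical results.

**Table 1.** Largest possible gain over all targets. Both $c_m$ and $c_m(\infty)$ tend to $\frac12\log2$.

| Gain of | over | ELBO | Forward KL |
|---|---|---|---|
| SC | vMF or PS | $c_m$ | $\infty$ |
| vMF or PS | SC | $\infty$ | $c_m(\infty)$ |
| vMF | PS | at most $1/4$ | not treated |
| PS | vMF | $\infty$ | not treated |

## 3 The advantage of one posterior family over another

The latent space is Polish and carries a $\sigma$-finite reference measure. A *law* is a probability measure with a density, and we use one symbol for both. A family of laws is *closed* if it contains every law that is a weak limit of its members. We write $h$ for differential entropy.

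### 3.1 Definition and duality

For a prior $\upsilon$ and a log-likelihood $f(z)=\log p(x\mid z)$, let $p\propto e^f\upsilon$ be the exact posterior. Then

$$
\mathrm{ELBO}(q)=\mathbb E_qf-\mathrm{KL}(q\|\upsilon)=\log\int e^f\,d\upsilon-\mathrm{KL}(q\|p).
$$

Differences of ELBOs are thus differences of reverse KL divergences. Define the *advantage* of a law $r$, and of a family $\mathcal R$, over a family $\mathcal Q$ by

$$
\mathrm{Adv}(r,\mathcal Q)=\sup_p\Big[\inf_{q\in\mathcal Q}\mathrm{KL}(q\|p)-\mathrm{KL}(r\|p)\Big],
\qquad
\mathrm{Adv}(\mathcal R,\mathcal Q)=\sup_{r\in\mathcal R}\mathrm{Adv}(r,\mathcal Q).\tag{2}
$$

The target $p$ ranges over all laws with $\mathrm{KL}(r\|p)<\infty$.

A *representation* of $r$ in $\mathcal Q$ is a probability measure $\pi$ on $\mathcal Q$ with $\int q\,\pi(dq)=r$. Its *information* $I(\pi)=\int\mathrm{KL}(q\|r)\,\pi(dq)$ is the mutual information between the component and a draw from it. The chain rule gives

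$$
\int\mathrm{KL}(q\|p)\,\pi(dq)=\mathrm{KL}(r\|p)+I(\pi).\tag{3}
$$

**Theorem 1.** *For every closed family $\mathcal Q$ and every law $r$,*

$$
\mathrm{Adv}(r,\mathcal Q)=\min\{I(\pi):\pi\text{ represents }r\text{ in }\mathcal Q\},
$$

*where the empty minimum is $\infty$. For any prior law $\upsilon$ with $\mathrm{KL}(r\|\upsilon)<\infty$, the supremum in (2) is unchanged when restricted to $p\propto e^f\upsilon$ with $f$ bounded and continuous.*

In particular, the advantage does not depend on the prior. On a sphere, uniform approximation allows $f$ to be smooth. Such an $f$ is, up to a constant, the log-likelihood at $x=0$ of a unit-variance Gaussian decoder with smooth mean $\sqrt{2(C-f)}$, where $C>\max f$. The extreme cases therefore need no singular models.

### 3.2 Elliptical families

Fix one of three matrix groups on $\mathbb R^d$: positive scalars, positive diagonal matrices, or all invertible matrices. For $X\sim g$, let $\mathcal F(g)$ consist of the laws of $b+AX$, with $b\in\mathbb R^d$ and $A$ in that group. This family is closed by convergence of types.

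Call $g$ *regular* if $g(x)=\bar g(\|x\|)$, where $\bar g$ is Lipschitz and nonincreasing, and $t^{d+\eta}\bar g(t)$ is eventually nonincreasing for some $\eta>0$. Gaussian, Student, and Epanechnikov densities are regular, as is the density proportional to $e^{-\|x\|}$.

**Theorem 2.** *For regular $g$ and $r$, the advantage $\mathrm{Adv}(\mathcal F(r),\mathcal F(g))$ is finite if and only if there are $C,\lambda>0$ with*

$$
g(\lambda x)\le C\,r(x)\qquad\text{for all }x.\tag{4}
$$

A strictly heavier family can therefore gain only a constant, while it can lose an arbitrary amount. The theorem does not assume that $r$ is a scale mixture of $g$. The proof builds a representation by repeatedly subtracting narrow translates of $g$, with (4) keeping the remainder nonnegative.

For scale mixtures the constant is explicit.

**Theorem 3.** *Let $X$ have a regular density $g$, let $S>0$ be independent of $X$ with $\mathbb E|\log S|<\infty$, and let $r$ be the density of $SX$. Then*

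$$
\mathrm{Adv}(\mathcal F(r),\mathcal F(g))=h(\log\|SX\|)-h(\log\|X\|).
$$

*The advantage of the Student family with $n$ degrees of freedom over the Gaussian family is $H(n/2)-H((n+d)/2)$.*

Since $-H'(a)=a\psi'(a)-1$ lies strictly between $\frac1{2a}$ and $\frac1{2a}+\frac1{6a^2}$,

$$
0<H(a)-H(b)-\tfrac12\log\frac ba<\frac1{6a}-\frac1{6b},\qquad 0<a<b.\tag{5}
$$

The upper bounds extend to normalizing flows, because an invertible map preserves the information of a representation. In any flow that begins with a learned scale, replacing a Gaussian base by a multivariate Student base improves the optimal ELBO by less than $\frac12\log(1+d/n)+\frac1{3n}$, whatever the target.

## 4 Exact comparison on the sphere

From now on $\upsilon$ is the uniform law on $\mathbb S^{D-1}$, with $m=D-1\ge1$ and $k=m/2$. The vMF, PS, and SC densities relative to $\upsilon$ are proportional to

$$
e^{\kappa\mu^\top z},\qquad(1+\mu^\top z)^\lambda,\qquad
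\Big(\frac{1-\rho^2}{1+\rho^2-2\rho\mu^\top z}\Big)^m,
$$

where $\mu\in\mathbb S^{D-1}$, $\kappa,\lambda\ge0$, and $0\le\rho<1$. The last expression is already normalized. Each family is closed, since its only other weak limits are point masses.

We use three results of Sablica and Hornik (2025) on $K_D(\rho)=\mathrm{KL}(\mathrm{SC}(\mu,\rho)\|\upsilon)$. The divergence in the opposite direction also equals $K_D(\rho)$. Their transport formula and dimension monotonicity give, for $U\sim\upsilon$,

$$
\frac{K_D(\rho)}m=-\log(1-\rho^2)+\mathbb E\log(1+\rho^2+2\rho\mu^\top U)\ge-\log(1-\rho^2).\tag{6}
$$

### 4.1 Mixture representations and sharp constants

Set

$$
\kappa_\rho(s,s')=2\rho\Big[\frac s{(1-\rho)^2}+\frac{s'}{(1+\rho)^2}\Big].
$$

**Proposition 4.** *Let $G,G'$ be independent Gamma variables with shape $k$ and unit scale. Then $\mathrm{SC}(\mu,\rho)$ is the mixture of the laws $\mathrm{vMF}(\mu,\kappa_\rho(G,G'))$. The information of this representation is at most $c_m$.*

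This explains the smaller KL at matched curvature. The matched vMF concentration is $2m\rho/(1-\rho)^2$. The mean of $\kappa_\rho(G,G')$ is smaller, and the ratio tends to one half as $\rho\to1$. In high dimension, a concentrated spherical Cauchy law is therefore a mixture of vMF laws with about half the matched precision.

Power Spherical represents a larger class.

**Proposition 5.** *Let $r$ have density $\sum_{j\ge0}a_j(1+\mu^\top z)^j$ with all $a_j\ge0$. Suppose that $Y=\log\frac{1-\mu^\top Z}{1+\mu^\top Z}$ has finite entropy for $Z\sim r$. Then $\mathrm{Adv}(r,\mathrm{PS})\le h(Y)-H(k)$.*

Möbius transport along the axis $\mu$ translates $Y$, so for spherical Cauchy this bound does not depend on $\rho$. Both propositions lead to the optimal constant.

**Theorem 6.** *In every dimension $D\ge2$,*

$$
\mathrm{Adv}(\mathrm{SC},\mathrm{vMF})=\mathrm{Adv}(\mathrm{SC},\mathrm{PS})=c_m,
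\qquad
\mathrm{Adv}(\mathrm{vMF},\mathrm{PS})\le\tfrac14,
$$

*whereas*

$$
\mathrm{Adv}(\mathrm{vMF},\mathrm{SC})=\mathrm{Adv}(\mathrm{PS},\mathrm{SC})=\mathrm{Adv}(\mathrm{PS},\mathrm{vMF})=\infty.
$$

Here $c_1\approx0.4769$ and $c_2\approx0.4228$, and (5) gives $0<c_m-\frac12\log2<\frac1{6m}$. The targets that approach $c_m$ in the proof spread their mass almost evenly over the logarithm of the distance from a point. Heavy tails pay most when the direction is known and the scale of the uncertainty is not.

### 4.2 Consequences for the VAE objective

The bound survives amortization. Fix a data distribution, a decoder, a prior $p_0$, and $\beta>0$. For an encoder $x\mapsto q_x$, let

$$
\mathcal L_\beta=\mathbb E_x\big[\mathbb E_{q_x}[-\log p(x\mid Z)]+\beta\,\mathrm{KL}(q_x\|p_0)\big].
$$

**Corollary 7.** *Consider an encoder $\mathrm{SC}(\mu(x),\rho(x))$ for which both terms are absolutely integrable. There are constants $s,s'>0$, not depending on $x$, such that replacing it by $\mathrm{vMF}(\mu(x),\kappa_{\rho(x)}(s,s'))$ increases $\mathcal L_\beta$ by at most $\beta c_m$. The same bound holds for a Power Spherical encoder with direction $\mu(x)$ and an exponent that is a function of $\rho(x)$ alone.*

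Neither network has to be retrained. Only the scalar concentration output is transformed.

### 4.3 A loss proportional to dimension

The infinite entries in Theorem 6 concern worst-case decoders. A large loss already occurs for one noisy linear measurement.

**Theorem 8.** *Fix $0<c<1$. Take the uniform prior, the observation $x=c$, and the decoder*

$$
x\mid z\sim\mathcal N\Big(z_1,\ \frac{(1-c^2)^2}{(1+c^2)\,m^2}\Big).
$$

*Then, as $m\to\infty$,*

$$
\sup_{\mathrm{vMF}}\mathrm{ELBO}-\sup_{\mathrm{SC}}\mathrm{ELBO}\ge\frac m2\log(1+c^2)-o(m).
$$

The rate approaches half a bit per dimension as $c\to1$. By Theorem 6, the statement also holds for PS. The reason for the loss is that, at equal leading-order KL cost, the polar angle fluctuates more under spherical Cauchy.

### 4.4 Rényi objectives and forward KL

For $\gamma>0$, let $\mathsf D_\gamma(p\|q)=\frac1{\gamma-1}\log\int p^\gamma q^{1-\gamma}\,d\upsilon$. The limit $\gamma=1$ is forward KL, and $\mathsf D_\gamma/\gamma$ gives reverse KL as $\gamma\to0$. These are the objectives of Rényi variational inference (Li and Turner, 2016). Define $\mathrm{Adv}_\gamma$ as in (2), with $\mathsf D_\gamma(p\|\cdot)$ in place of $\mathrm{KL}(\cdot\|p)$. Put

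$$
H_\alpha(a)=\frac1{1-\alpha}\log\frac{\Gamma(\alpha a)}{\alpha^{\alpha a}\,\Gamma(a)^\alpha},
\qquad
c_m(\alpha)=H_\alpha(k)-H_\alpha(2k).
$$

The limiting values are $c_m(1)=c_m$ and $c_m(\infty)=\log[(4k/e)^k\,\Gamma(k)/\Gamma(2k)]$.

**Theorem 9.** *Let $\mathcal Q$ be vMF or PS.*

1. *For $0<\gamma<1$, $\mathrm{Adv}_\gamma(\mathrm{SC},\mathrm{vMF})=\frac\gamma{1-\gamma}\,c_m(1-\gamma)$.*
2. *For $\gamma\ge1$, $\mathrm{Adv}_\gamma(\mathrm{SC},\mathcal Q)=\infty$.*
3. *For $\gamma>0$, $\mathrm{Adv}_\gamma(\mathcal Q,\mathrm{SC})\le c_m(\infty)$, with equality whenever $\gamma\ge1/m$.*

By Stirling's formula, $c_m(\alpha)\to\frac12\log2$ for every fixed $\alpha\in(0,\infty]$. For $\gamma<1$, the largest gain of spherical Cauchy over vMF is thus asymptotically $\gamma/(1-\gamma)$ times its largest loss. The two balance at the Hellinger order $\gamma=1/2$.

A learned prior enters $\mathcal L_\beta$ through a cross-entropy, as in forward KL. The proof of part 3 bounds every vMF or PS density pointwise by $e^{c_m(\infty)}$ times an SC density. Hence a Power Spherical posterior with a learned spherical Cauchy prior comes within $\beta(c_m+c_m(\infty))$ of all nine pairings of the three families, for every decoder and data distribution. For $\beta=1$ this margin tends to one bit.

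## 5 Published experiments revisited

We run no new experiments. Table 2 compares $c_m$ with differences of the mean total objectives that Sablica and Hornik (2025) report on MNIST, where $\beta=1$.

**Table 2.** Reported margins of spherical Cauchy, in nats. The vMF mean at $m=20$ includes one collapsed run.

| $m$ | Over vMF | Over PS | Bound $c_m$ |
|---|---|---|---|
| 2 | 0.89 | 1.34 | 0.423 |
| 3 | 1.00 | 1.71 | 0.400 |
| 5 | 3.38 | 4.74 | 0.379 |
| 10 | 2.24 | 2.97 | 0.363 |
| 20 | 17.02 | 6.27 | 0.355 |

Corollary 7 applies to any data distribution, including a test set. Each trained spherical Cauchy model can therefore be converted into a vMF or PS model that is worse by at most $c_m$. More than half of every reported mean margin must come from something other than the expressiveness of the family, such as optimization, the parameterization of concentration, or checkpoint selection.

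Their contamination study at $m=32$ shows the predicted asymmetry. Spherical Cauchy gains at most $0.03$ nats over vMF under reverse KL. Under forward KL it gains up to $12.9$ nats and loses less than $0.1$, compared with the sharp worst-case loss $c_{32}(\infty)\approx0.349$.

## 6 Discussion

The value of heavy tails depends on the role of the distribution. For a posterior trained by the ELBO, the gain is bounded and the loss is not. For a prior or a density fitted by maximum likelihood, the positions are exchanged. Spherical Cauchy may still be an excellent posterior in practice because it is fast and stable to train. Theorem 6 quantifies how much its shape can add to that.

We have not determined $\mathrm{Adv}(\mathrm{vMF},\mathrm{PS})$ exactly, and part 3 of Theorem 9 is only an upper bound for $\gamma<1/m$. Importance-weighted bounds are not covered, because their dependence on the decoder is not linear in the posterior. For products of spheres the informations add, so our bound grows with the number of factors.

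## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Banerjee, A., Dhillon, I. S., Ghosh, J., and Sra, S. (2005). Clustering on the unit hypersphere using von Mises-Fisher distributions. *JMLR* 6.
- Best, D. J. and Fisher, N. I. (1979). Efficient simulation of the von Mises distribution. *Appl. Statist.* 28.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Davidson, T. R., Falorsi, L., De Cao, N., Kipf, T., and Tomczak, J. M. (2018). Hyperspherical variational auto-encoders. *UAI*.
- De Cao, N. and Aziz, W. (2020). The Power Spherical distribution. arXiv:2006.04437.
- Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. *NeurIPS*.
- Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.
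- Ghafourpour, L., Chewi, S., Figalli, A., and Pooladian, A.-A. (2026). Variational inference via radial transport. arXiv:2602.17525.
- Hornik, K. and Grün, B. (2014). On maximum likelihood estimation of the concentration parameter of von Mises-Fisher distributions. *Comput. Statist.* 29.
- Jaakkola, T. S. and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*.
- Jaini, P., Kobyzev, I., Yu, Y., and Brubaker, M. (2020). Tails of Lipschitz triangular flows. *ICML*.
- Kato, S. and McCullagh, P. (2020). Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* 26.
- Lange, R. D., Benjamin, A., Haefner, R. M., and Pitkow, X. (2021). Interpolating between sampling and variational inference with infinite stochastic mixtures. arXiv:2110.09618.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
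- Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* 18.
- Li, Y. and Turner, R. E. (2016). Rényi divergence variational inference. *NeurIPS*.
- Minka, T. (2005). Divergence measures and message passing. Microsoft Research technical report.
- Sablica, L. and Hornik, K. (2025). Spherical Cauchy variational autoencoders: heavy angular tails and exact KL evaluation. arXiv:2506.21278.
- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.
- Ulrich, G. (1984). Computer generation of distributions on the $m$-sphere. *Appl. Statist.* 33.
- Wood, A. T. A. (1994). Simulation of the von Mises Fisher distribution. *Comm. Statist. Simulation Comput.* 23.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## Appendix A. Proofs

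Write $h_\alpha$ for Rényi entropy, with $h_1=h$ and $h_\infty$ equal to minus the logarithm of the maximal density. Let $G_a$ denote a Gamma variable with shape $a$ and unit scale. Its logarithm has the log-concave density $\phi_a(y)=e^{ay-e^y}/\Gamma(a)$, and integration gives $h_\alpha(\log G_a)=H_\alpha(a)$, with $H_1=H$.

For independent $G_a$ and $G_b'$, the ratio and the sum are independent. The map $(x,y)\mapsto(x-y,\log(e^x+e^y))$ has Jacobian one. Hence

$$
h_\alpha\big(\log(G_a/G_b')\big)=H_\alpha(a)+H_\alpha(b)-H_\alpha(a+b).\tag{7}
$$

### A.1 Duality

*Proof of Theorem 1.* By (3), $\mathrm{Adv}(r,\mathcal Q)\le I(\pi)$ for every representation $\pi$.

For the converse, fix $\upsilon$ as in the statement. One admissible choice is $\upsilon=r$. Put $K(q)=\mathrm{KL}(q\|\upsilon)$ on $\mathcal Q$ and $K=\infty$ on all other probability measures. Relative entropy has weakly compact sublevel sets (Dupuis and Ellis, 1997, Lemma 1.4.3). Their members have densities, so closedness of $\mathcal Q$ makes the sublevel sets of $K$ compact too.

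The set $\Pi_C=\{\pi:\int K\,d\pi\le C\}$ is then tight by Markov's inequality and closed by lower semicontinuity. It is therefore compact. On finite signed measures, with the topology induced by bounded continuous functions, define the convex function

$$
\Phi(\xi)=\inf\Big\{\int K\,d\pi:\int q\,\pi(dq)=\xi\Big\}.
$$

The barycenter depends continuously on $\pi$. Thus a finite infimum is attained, and $\{\Phi\le C\}$ is the compact image of $\Pi_C$. In particular $\Phi$ is lower semicontinuous. By (3),

$$
\Phi(r)=\mathrm{KL}(r\|\upsilon)+\min_\pi I(\pi).
$$

If $K\equiv\infty$, both sides of the theorem are infinite, as the target $p=\upsilon$ shows. Otherwise $\Phi$ is proper, and its conjugate is $\Phi^*(f)=\sup_{q}[\mathbb E_qf-K(q)]$. The Fenchel-Moreau theorem gives

$$
\min_\pi I(\pi)=\sup_{f\in C_b}\Big\{\mathbb E_rf-\mathrm{KL}(r\|\upsilon)-\sup_{q\in\mathcal Q}\big[\mathbb E_qf-\mathrm{KL}(q\|\upsilon)\big]\Big\}.
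$$

The expression in braces is the bracket in (2) at $p\propto e^f\upsilon$. ∎

### A.2 Elliptical families

By affine invariance, $\mathrm{Adv}(\mathcal F(r),\mathcal F(g))=\mathrm{Adv}(r,\mathcal F(g))$.

*Proof of Theorem 2.* Suppose the advantage is finite. Theorem 1 provides a representation of $r$, which gives positive mass to the laws arising from some compact set of parameters $(b,A)$. Since $\bar g$ is nonincreasing, there are $c,\lambda_0>0$ with

$$
r(x)\ge c\,\bar g\big(\lambda_0(1+\|x\|)\big)
$$

almost everywhere, and hence everywhere by continuity. Choose $\delta>0$ with $r\ge r(0)/2$ on $\|x\|\le\delta$. Outside that ball, (4) follows with $\lambda=\lambda_0(1+1/\delta)$. Inside it, (4) holds because $g$ is bounded.

Now assume (4). Dilate $r$ so that $r(0)=1$, and let $L$ be its Lipschitz constant. We may take $\eta\le1$ and enlarge $\lambda$ so that $t^{d+\eta}\bar g(t)$ is nonincreasing for $t\ge\lambda$. Write $g_\sigma(x)=\sigma^{-d}g(x/\sigma)$ and $\theta=3/4$. Constants $C$ below do not depend on $j$.

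Starting from $u_0=r$, we construct remainders satisfying

$$
4^{-j}r\le u_j\le\min(r,\theta^j),\qquad\mathrm{Lip}(u_j)\le2^jL.\tag{8}
$$

Given $u_j$, set

$$
w_j=(u_j-\theta^j/2)_+,\qquad
u_{j+1}=u_j-w_j*g_{\sigma_j},\qquad
e_j=w_j*g_{\sigma_j}-w_j.
$$

Then $u_{j+1}\le u_j$ and $\mathrm{Lip}(u_{j+1})\le2^{j+1}L$. Also $u_{j+1}=\min(u_j,\theta^j/2)-e_j$, where the minimum is at least $\frac124^{-j}r$. Thus (8) passes to $j+1$ provided that

$$
|e_j|\le4^{-j-1}r.\tag{9}
$$

We show that $\sigma_j=N^{-j-1}$ achieves (9) for a large fixed $N$.

First suppose $r(x)\ge\theta^j/4$. Since $0\le w_j\le1$ and $X\sim g$ has a finite moment of order $\eta/2$,

$$
|e_j(x)|\le\mathbb E\min\big(1,\,2^jL\sigma_j\|X\|\big)\le C(2^j\sigma_j)^{\eta/2}.
$$

For large $N$ this is at most $4^{-j-2}\theta^j$ for all $j$, which gives (9) at $x$.

Next suppose $r(x)<\theta^j/4$, so that $w_j(x)=0$. The support of $w_j$ lies in the centered ball $\{r\ge\theta^j/2\}$. This ball has volume at most $2\theta^{-j}$, so its radius is at most $C\theta^{-j}$. Its distance $\Delta$ from $x$ is at least $\theta^j/(4L)$. It follows that $\Delta\ge\delta_j(1+\|x\|)$ with $\delta_j=\theta^{2j}/C$. For large $N$ we have $\delta_j/\sigma_j\ge\lambda$ for all $j$. Using $\int w_j\le1$, regularity, and (4),

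$$
0\le e_j(x)\le\sigma_j^{-d}\,\bar g\Big(\frac{\delta_j(1+\|x\|)}{\sigma_j}\Big)
\le\sigma_j^{-d}\Big(\frac{\lambda\sigma_j}{\delta_j}\Big)^{d+\eta}\bar g\big(\lambda(1+\|x\|)\big)
\le C\sigma_j^{\eta}\,\delta_j^{-d-\eta}\,r(x).
$$

This again gives (9) for large $N$.

Since $u_j\to0$, we obtain $r=\sum_jw_j*g_{\sigma_j}$, which is a representation by translates of the $g_{\sigma_j}$. For small $s>0$ we have $\int r^{1-s}<\infty$, and level $j$ has mass

$$
p_j=\int w_j\le\int\min(r,\theta^j)\le\theta^{js}\int r^{1-s}.
$$

Regular densities have finite entropy, so the information is

$$
h(r)-h(g)+d\log N\sum_j(j+1)p_j<\infty.\qquad∎
$$

*Proof of Theorem 3.* Conditioning on $S$ gives a representation with information $I(S;SX)=h(\log\|SX\|)-h(\log\|X\|)$. This proves the upper bound.

For the lower bound, let $\Omega$ be the area of the unit sphere in $\mathbb R^d$, and take

$$
p(x)=\frac\eta{2\Omega}\,\|x\|^{-d}\,e^{-\eta|\log\|x\||},\qquad\eta>0.
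$$

Passing to the logarithm of the radius gives

$$
\mathrm{KL}(r\|p)=\log(2/\eta)-h(\log\|SX\|)+\eta\,\mathbb E\big|\log\|SX\|\big|.
$$

Let $q$ be the law of $b+AX$. The density of $AX$ is symmetric with convex superlevel sets. By Anderson's inequality (Anderson, 1955), translating it cannot increase the mass of a centered ball. Hence $\mathbb E\log\|b+AX\|\ge\mathbb E\log\|AX\|$.

If $A$ has singular values $s_i$ and $V$ is a uniform unit vector, concavity gives

$$
\mathbb E\log\sum_is_i^2V_i^2\ge\frac1d\sum_i\log s_i^2.
$$

Therefore $d\,\mathbb E\log\|b+AX\|\ge d\,\mathbb E\log\|X\|+\log|\det A|$. In polar coordinates,

$$
h(q)=h(\log\|X\|)+d\,\mathbb E\log\|X\|+\log\Omega+\log|\det A|.
$$

Combining these, $\mathrm{KL}(q\|p)\ge\log(2/\eta)-h(\log\|X\|)$ for all $q\in\mathcal F(g)$. Subtract and let $\eta\to0$.

In the Student case, $\|X\|^2$ is a multiple of $G_{d/2}$ and $S^{-2}$ is a multiple of an independent $G'_{n/2}$. The formula follows from (7). ∎

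### A.3 The polar coordinate

Fix $\mu$, and put $T=(1-\mu^\top Z)/2$ and $Y=\log(T/(1-T))$. Lowercase $t$ and $y$ are related in the same way. Under $\upsilon$, $T$ is $\mathrm{Beta}(k,k)$ and $Y$ has density

$$
\ell(y)=\frac{[t(1-t)]^k}{\mathrm B(k,k)}.
$$

Let $Y_0\sim\ell$. By (7),

$$
h_\alpha(Y_0)-H_\alpha(k)=c_m(\alpha).\tag{10}
$$

A law that is rotationally symmetric about $\mu$ and has $Y$-density $g$ has density $g(Y)/\ell(Y)$ relative to $\upsilon$.

For $\rho>0$, the SC density is proportional to $(b+T)^{-m}$ with $b=(1-\rho)^2/(4\rho)$. Put $\varepsilon=b/(1+b)=(1-\rho)^2/(1+\rho)^2$. Its $Y$-density is proportional to $e^{ky}(1+e^y/\varepsilon)^{-2k}$. Thus, under $\mathrm{SC}(\mu,\rho)$,

$$
Y\overset d=Y_0+\log\varepsilon.\tag{11}
$$

The two lighter families have densities $v(T)^\tau/C_\tau$. Here $v(t)=e^{-t}$ and $\tau=2\kappa$ for vMF, while $v(t)=1-t$ and $\tau=\lambda$ for PS. Restricting the normalizing integral to $T\le1/(2+2\tau)$ gives

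$$
0\le-\log C_\tau\le k\log(1+\tau)+O(1).\tag{12}
$$

Let $g_\tau$ be the corresponding $Y$-density.

**Lemma 10.** *For either lighter family and every $\tau\ge0$, there is $y_\tau\le0$ such that*

$$
\frac{\phi_k(\log k+u)}{\phi_k(\log k)}\le\frac{g_\tau(y_\tau+u)}{g_\tau(y_\tau)}\le\frac{\ell(u)}{\ell(0)}\qquad\text{for all }u.\tag{13}
$$

*Moreover $g_\tau(y_\tau)/\ell(0)\le e^{c_m(\infty)}$, with equality in the limit $\tau\to\infty$. For $0<\alpha\le1$, the entropy $h_\alpha(g_\tau)$ is bounded in $\tau$ and tends to $H_\alpha(k)$.*

*Proof.* Let $y_\tau$ be the stationary point of $g_\tau$, and let $a\in(0,\frac12]$ be the corresponding value of $t$. It solves $k(1-2a)=\tau a(1-a)$ for vMF and equals $k/(2k+\tau)$ for PS. In both cases $a\to0$ as $\tau\to\infty$.

Put $x=e^u-1$. The point $y_\tau+u$ corresponds to $t=ae^u/(1+ax)$. Substitution shows that the middle term of (13) is $\exp\{k(u-\Psi_a(x))\}$, where

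$$
\Psi_a(x)=2\log(1+ax)+\frac{(1-2a)x}{1+ax}\quad\text{for vMF},
\qquad
\Psi_a(x)=\frac{\log(1+ax)}a\quad\text{for PS}.
$$

The respective derivatives in $a$ are

$$
-\frac{(1-2a)x^2}{(1+ax)^2}\le0,
\qquad
-\int_0^x\frac{\xi\,d\xi}{(1+a\xi)^2}\le0.
$$

In both cases $\Psi_{0+}(x)=x$ and $\Psi_{1/2}(x)=2\log(1+x/2)$. These endpoint values give the outer terms of (13). They also show that the middle term converges to the left one as $\tau\to\infty$.

Integrating (13) gives $\ell(0)\le g_\tau(y_\tau)\le\phi_k(\log k)$, and (10) gives $\phi_k(\log k)/\ell(0)=e^{c_m(\infty)}$. The remaining claims follow by dominated convergence, since $\ell$ decays exponentially. For $\alpha=1$, use $|s\log s|\le\sqrt s$ on $[0,1]$. ∎

### A.4 Mixture representations

*Proof of Proposition 4.* The case $\rho=0$ is trivial. Otherwise draw $Z\sim r=\mathrm{SC}(\mu,\rho)$ and an independent $G_m$, and set $\tau=G_m/(b+T)$. The joint density of $(Z,\tau)$ is proportional to $\tau^{m-1}e^{-b\tau}e^{-\tau T}$. Given $\tau$, the point $Z$ is therefore vMF with $\kappa=\tau/2$.

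Realize (11) as an equality and let $B=1/(1+e^{Y_0})$, which is $\mathrm{Beta}(k,k)$. Substitution gives $b/(b+T)=B+\varepsilon(1-B)$, so

$$
b\tau=G_m\big(\varepsilon+(1-\varepsilon)B\big)=G+\varepsilon G',
$$

where $G=G_mB$ and $G'=G_m(1-B)$ are independent Gamma variables of shape $k$. This says that $\tau/2=\kappa_\rho(G,G')$.

A continuous variable is smaller than another in the *dispersive order* if it is distributed as an increasing 1-Lipschitz function of the other. This order is preserved by adding an independent variable with a log-concave density (Lewis and Thompson, 1981; Shaked and Shanthikumar, 2007, Section 3.B).

Now $\log(\varepsilon+(1-\varepsilon)B)$ is an increasing 1-Lipschitz function of $\log B$. Adding $\log G_m$ shows that $\log(b\tau)$ is smaller than $\log G$ in the dispersive order. By change of variables, an increasing contraction cannot increase $h_\alpha$. Hence

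$$
h_\alpha(\log\tau)\le H_\alpha(k),\qquad0<\alpha\le1.\tag{14}
$$

Given $Z$, the variable $\log\tau$ is a translate of $\log G_m$. The information is thus $h(\log\tau)-H(m)\le c_m$. ∎

*Proof of Proposition 5.* The series represents $r$ as a mixture of the laws $\mathrm{PS}(\mu,j)$. Let $J$ be the index. Given $J=j$, the variable $Y$ is distributed as $\log(G_k/G'_{k+j})$. Its entropy is at least $H(k)$, by (7) and because $H$ is decreasing. All components depend on $z$ only through $Y$, so

$$
I(J;Z)=h(Y)-h(Y\mid J)\le h(Y)-H(k).
$$

Theorem 1 completes the proof. ∎

### A.5 Sharp constants for the ELBO

*Proof of Theorem 6.*

**Upper bounds for SC.** Proposition 4 gives $\mathrm{Adv}(\mathrm{SC},\mathrm{vMF})\le c_m$. The function $(b+T)^{-m}=(1+b-(1-T))^{-m}$ has positive coefficients as a series in $1-T$. Proposition 5, (10), and (11) therefore give $\mathrm{Adv}(\mathrm{SC},\mathrm{PS})\le c_m$.

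**Sharpness.** For $0<\eta<k$ and $0<\varepsilon<1$, take the target with density

$$
p\propto T^{-k}\exp\{-\eta|\log(T/\varepsilon)|\}\tag{15}
$$

relative to $\upsilon$. It is integrable, bounded away from zero, and decreasing in $T$.

Two spherical caps overlap most when they are concentric. By the layer-cake formula, the integral of a product of two nonnegative decreasing angular profiles is largest when their axes agree. Since $\log p$ is decreasing and bounded below, we need only consider competitors with axis $\mu$. For these,

$$
\mathrm{KL}(q\|p)-C=-h(Y)-k\,\mathbb E_q\log(1-T)+\eta\,\mathbb E_q|\log(T/\varepsilon)|,\tag{16}
$$

where $C$ does not depend on $q$.

Under the SC law (11) we have $-\log(1-T)=\log(1+\varepsilon e^{Y_0})$ and $\log(T/\varepsilon)=Y_0+\log(1-T)$. So (16) tends to $-h(Y_0)+\eta\,\mathbb E|Y_0|$ as $\varepsilon\to0$.

For either lighter family, Lemma 10 gives $\tau_0$ such that $h(g_\tau)\le H(k)+\eta$ for $\tau\ge\tau_0$. For these $\tau$, (16) is at least $-H(k)-\eta$. For $\tau\le\tau_0$, both $h(g_\tau)$ and $\mathbb E_q|\log T|$ are bounded, so (16) tends to infinity uniformly as $\varepsilon\to0$. The advantage is therefore at least

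$$
h(Y_0)-H(k)-\eta(1+\mathbb E|Y_0|).
$$

Letting $\eta\to0$ gives $c_m$.

**vMF over PS.** Put $W=\mu^\top Z$ and $A=A(\kappa)=\mathbb EW$ under vMF. Expanding $e^{\kappa(1+W)}$ gives a PS mixture whose index, given $Z$, is Poisson with mean $\kappa(1+W)$. Mutual information is at most the average KL to any fixed law, and

$$
\mathrm{KL}\big(\mathrm{Poi}(x)\,\|\,\mathrm{Poi}(y)\big)\le\frac{(x-y)^2}{y}.
$$

Taking $y=\kappa(1+A)$ and using $\mathrm{Var}\,W=A'$ gives $I\le\kappa A'/(1+A)$.

It remains to show $\kappa A'\le A(1-A^2)$, which yields $I\le A(1-A)\le\frac14$. The standard Riccati equation for $A$ is $A'=1-A^2-mA/\kappa$. Thus the claim is equivalent to

$$
\kappa\le\chi(A):=A+\frac{mA}{1-A^2}.
$$

The function $\chi$ is the concentration approximation of Banerjee et al. (2005), and Hornik and Grün (2014) study bounds of this kind. For completeness we verify this one. Direct calculation gives

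$$
A(1-A^2)\chi'(A)-\chi(A)=A^3\Big(\frac m{1-A^2}-1\Big)\ge0.
$$

Wherever $\kappa>\chi(A)$, the Riccati equation implies $A'>A(1-A^2)/\chi(A)\ge1/\chi'(A)$. The function $\chi(A(\kappa))-\kappa$ thus vanishes at zero and has positive derivative wherever it is negative. It is therefore never negative.

**Infinite advantages.** Each vMF or SC density has a positive minimum, so any mixture of them is bounded away from zero. A PS density with $\lambda>0$ is not. It has no representation in either family, and Theorem 1 gives an infinite advantage.

Finally, let $\pi$ represent a vMF law in SC. By (6), the minimum of an SC density is

$$
\Big(\frac{1-\rho}{1+\rho}\Big)^m\ge4^{-m}e^{-K_D(\rho)}.
$$

The minimum of the vMF density is $e^{-\tau}/C_\tau$. Jensen's inequality gives $\int K_D\,d\pi\ge\tau+\log C_\tau-m\log4$. The KL of the vMF law to $\upsilon$ is at most $-\log C_\tau$. By (3) and (12),

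$$
I(\pi)\ge\tau+2\log C_\tau-m\log4\longrightarrow\infty\qquad\text{as }\tau\to\infty.\qquad∎
$$

*Proof of Corollary 7.* Draw a single pair $(s,s')=(G,G')$ and use it for every $x$. By Proposition 4 and Fubini's theorem, the expected reconstruction term is unchanged. By (3), the expected KL term increases by at most $c_m$. Some value of the pair does at least as well as the average.

For PS, the law of the index $J$ depends only on $\rho(x)$. Generate it for every $x$ from one common uniform variable by the quantile transform, and argue in the same way. ∎

### A.6 The linear decoder

*Proof of Theorem 8.* Put $\Lambda=(1+c^2)/(2(1-c^2)^2)$. Up to a term independent of $q$, the quantity $-\mathrm{ELBO}(q)/m$ equals

$$
F(q)=\Lambda m\,\mathbb E_q(Z_1-c)^2+\mathrm{KL}(q\|\upsilon)/m.
$$

Take vMF with $\mu=e_1$ and $\kappa=mc/(1-c^2)$. The density of $Z_1$ is proportional to $(1-s^2)^{-1}e^{m\varphi(s)}$, where

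$$
\varphi(s)=\frac{cs}{1-c^2}+\frac12\log(1-s^2).
$$

This function has its unique maximum at $c$, with $\varphi''(c)=-2\Lambda$. Laplace's method gives $m\,\mathbb E(Z_1-c)^2\to1/(2\Lambda)$ and $\mathrm{KL}/m\to-\frac12\log(1-c^2)$. Hence

$$
F\to\tfrac12-\tfrac12\log(1-c^2).\tag{17}
$$

Now take any sequence of SC laws along which $m\to\infty$ and $F$ stays bounded. By (6), $\rho$ stays away from one. Pass to a subsequence along which $\mu_1$ and $\omega=2\rho/(1+\rho^2)$ converge, and use the same letters for the limits.

Let $W=\mu^\top U$ with $U\sim\upsilon$, so that $\mathbb EW^2=1/D$ and $\mathbb EW^4=O(D^{-2})$. By (6), $K_D(\rho)/m\to-\frac12\log(1-\omega^2)$. By (11),

$$
V:=\mu^\top Z\overset d=\frac{W+\omega}{1+\omega W}=\omega+(1-\omega^2)W+O(W^2).
$$

The direction of the component of $Z$ in $\mu^\perp$ is uniform and independent of $V$. Therefore

$$
m\,\mathbb E(Z_1-c)^2=m(\mu_1\mathbb EV-c)^2+\mu_1^2\,m\,\mathrm{Var}\,V+(1-\mu_1^2)\,\mathbb E(1-V^2).
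$$

Boundedness forces $\mu_1\omega=c$ in the limit. The sum of the last two terms then tends to

$$
\mu_1^2(1-\omega^2)^2+(1-\mu_1^2)(1-\omega^2)=(1-c^2)(1-\omega^2).
$$

Consequently

$$
\liminf F\ge\min_{s>0}\big[\Lambda(1-c^2)s-\tfrac12\log s\big]=\frac12+\frac12\log\frac{1+c^2}{1-c^2}.
$$

Subtracting (17) proves the theorem. ∎

### A.7 Rényi objectives

*Proof of Theorem 9.* Write $\alpha=1-\gamma$.

**Part 1.** In the proof of Proposition 4, let $\zeta$ be the density of $\log\tau$, and let $q_s$ be the vMF density with $\tau=e^s$. Factoring the joint density in two ways gives

$$
r(z)\,\phi_m\big(s+\log(b+T)\big)=\zeta(s)\,q_s(z).
$$

Raise this to the power $\alpha$, multiply by $p(z)^\gamma$, and integrate in $s$ and $z$. With (14),

$$
\int p^\gamma r^\alpha\,d\upsilon
\le\frac{\int\zeta^\alpha}{\int\phi_m^\alpha}\,\sup_s\int p^\gamma q_s^\alpha\,d\upsilon
\le e^{\gamma c_m(\alpha)}\sup_s\int p^\gamma q_s^\alpha\,d\upsilon.
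$$

Applying $-\alpha^{-1}\log$ gives the upper bound.

For sharpness, use the target (15). As before, only competitors with axis $\mu$ matter. For such a law with $Y$-density $g$, the integral $\int p^\gamma q^\alpha\,d\upsilon$ is a multiple, independent of $q$, of

$$
J(g)=\int g(y)^\alpha(1-t)^{k\gamma}e^{-\gamma\eta|\log(t/\varepsilon)|}\,dy.
$$

For the SC law (11), $J\to\int\ell^\alpha e^{-\gamma\eta|y|}\,dy$ as $\varepsilon\to0$.

For vMF, $J(g_\tau)\le\int g_\tau^\alpha$, which tends to $\int\phi_k^\alpha$ as $\tau\to\infty$ by Lemma 10. On a bounded range of $\tau$ we have $g_\tau\le C\ell$, so $J(g_\tau)\to0$ uniformly as $\varepsilon\to0$. Hence

$$
\limsup_{\varepsilon\to0}\ \sup_\tau J(g_\tau)\le\int\phi_k^\alpha.
$$

Letting $\eta\to0$ and using (10), the advantage is at least

$$
\frac1\alpha\log\frac{\int\ell^\alpha}{\int\phi_k^\alpha}=\frac\gamma\alpha\,c_m(\alpha).
$$

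**A choice of target for parts 2 and 3.** Let $w$ be a bounded probability density supported on a set where $r$ is bounded above and away from zero. The target $p\propto(wr^{-\alpha})^{1/\gamma}$ satisfies

$$
\mathsf D_\gamma(p\|q)-\mathsf D_\gamma(p\|r)=-\log\big(\mathbb E_w(q/r)^\alpha\big)^{1/\alpha}.\tag{18}
$$

At $\alpha=0$ the power mean is read as the geometric mean. Power means are nondecreasing in $\alpha$.

**Part 2.** Take $r=\mathrm{SC}(\mu,\rho)$ and $w=\frac34r+\frac14\upsilon$. By the symmetry of the spherical Cauchy KL, $\mathbb E_w\log r=K_D(\rho)/2$.

Let $q$ be in either lighter family, with any axis. Since $\log v\le0$,

$$
\mathbb E_w\log q\le\frac\tau4\,\mathbb E_\upsilon\log v(T)-\log C_\tau.
$$

By (12), this is bounded above uniformly in $\tau$ and $\rho$. For $\alpha\le0$, the right side of (18) is at least $\mathbb E_w\log(r/q)$. It therefore tends to infinity as $\rho\to1$, uniformly in $q$.

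**Part 3.** Let $r$ have $Y$-density $g_\tau$. By (11), $\ell(y-y_\tau)$ is the $Y$-density of an SC law $q$. Lemma 10 gives $r\le e^{c_m(\infty)}q$ pointwise. The upper bound follows for every $\gamma$.

Now let $\gamma\ge1/m$, so that $\alpha\le1-1/m$. We claim that, for every SC density $q$ and every $y$, the power mean of order $\alpha$ of $q$ over the parallel $\{Y=y\}$ is at most $\ell(0)/\ell(y)$.

Consider the map that sends $Y$ to $Y-y$ and keeps the direction in $\mu^\perp$. It is a Möbius transformation, so it preserves the SC family (Kato and McCullagh, 2020). It carries the parallel to the equator and multiplies densities there by $\ell(y)/\ell(0)$. We may thus assume $y=0$.

Every SC density has the form

$$
q(z)=\Big(\frac{\sqrt{1-\|\xi\|^2}}{1-\xi^\top z}\Big)^m,\qquad\|\xi\|<1.
$$

Let $\xi'$ be the projection of $\xi$ onto $\mu^\perp$. On the equator,

$$
q(z)^{1/m}\le\frac{\sqrt{1-\|\xi'\|^2}}{1-\xi'^\top z}.
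$$

For $m\ge2$, the $(m-1)$st power of the right side is an SC density on the equator, so it has mean one. For $m=1$, the equator has two points and the right side has geometric mean one. This proves the claim at $\alpha=1-1/m$, and monotonicity of power means gives it for smaller $\alpha$.

Finally, let $w$ be $\upsilon$ conditioned on the band $|Y-y_\tau|\le\delta$. On each parallel $r=g_\tau(y)/\ell(y)$. By the claim, (18) is at least

$$
\min_{|y-y_\tau|\le\delta}\log\frac{g_\tau(y)}{\ell(0)}
$$

for every SC law $q$. Let $\delta\to0$ and then $\tau\to\infty$. By Lemma 10, the limit is $c_m(\infty)$. ∎
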